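# Min/Max Trees as Models: A Short Completeness Proof for Quantitative Constraint Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riezler's quantitative constraint logic programming gives weighted grammars a fuzzy model theory and a proof procedure based on min/max trees. Its main theorem states that the procedure is sound and complete. The original completeness proof passes through a fixpoint iteration and an induction over multisets of iteration stages.

We give a proof that needs neither, and that uses no auxiliary calculus or lifting lemma. Each ground atom is assigned the value that the search tree guarantees for it wherever it is called. One inference step shows that this assignment is a model, and completeness follows.

As in the original, programs are finite, weights lie in $(0,1]$, and the constraint language is closed under renaming and intersection. We read the constraint solving rule as preserving the variables of the goal being reduced, since soundness fails if it protects only the initial query and the atoms of the clause body. Completeness is obtained for every min/max tree whose variables are standardized apart.

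## 1 Introduction

A weighted constraint logic grammar (CLG) ranks the analyses of a string by numbers attached to its clauses. For the ranking to have a declarative meaning, the numbers that a parser computes must agree with those that the grammar entails. Riezler [6] (see also [7, Chap. 3]) established this agreement by combining van Emden's quantitative deduction [1] with the constraint logic programming (CLP) scheme of Höhfeld and Smolka [3]. His soundness theorem says that the value of a proof tree is a lower bound in every model. His completeness theorem says that every positive value in a minimal model is attained by a proof tree.

The completeness proofs known to us for such systems have two stages. They first describe the minimal model by an auxiliary well-founded construction. An induction over that construction then turns it into a computation. In the textbook proof for conventional logic programs [4], the two stages are fixpoint iteration and lifting. In [6], following [3], the iteration stages are collected into multisets, which are minimized over assignments and then serve as the induction measure. The shortest earlier route we know is Stärk's [10]. It replaces the iteration by implication trees, which are finite trees of clause instances, and converts these into derivations by induction on their size. Rodríguez-Artalejo and Romero-Díaz [8] proceed similarly for weighted programs, using an auxiliary Horn calculus.

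The aim of this paper is to remove the auxiliary construction, and with it the induction. We define an interpretation directly from the search tree. A ground atom receives the *infimum*, over all places where it is called, of the value of the best proof available there. Because of the infimum, whatever this interpretation says about a body atom can be used at the very node where that atom must be proved. Checking that it is a model therefore takes a single inference step (Lemma 3). It then lies above the minimal model, and soundness supplies the reverse inequality. The only induction behind the two theorems is the routine one for soundness.

Several ingredients are borrowed. Showing that the provable atoms form a model is the idea of [10] and of canonical model arguments generally. Reading a model off a search tree is familiar from tableaux [9], and quantifying over all contexts resembles Okada's semantic cut elimination [5]. Lemma 1 is the counting argument of [1], also used in [6]. What we contribute is the model of Definition 6 and the resulting one-stage proof. No result from these sources is assumed.

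## 2 Constraint Languages and Constraint Logic Grammars

We recall what is needed from [3].

**Definition 1 ($\mathcal L$).** A *constraint language* $\mathcal L$ has an infinite set $\mathsf{VAR}$ of variables, a set of constraints, and a nonempty set of interpretations. Each constraint $\phi$ has a finite set $\mathsf V(\phi)$ of variables. Each interpretation $\mathcal I$ has a nonempty domain $\mathcal D$ and gives $\phi$ a set $[\![\phi]\!]^{\mathcal I}$ of assignments $\mathsf{VAR}\to\mathcal D$, its *solutions*. Whether an assignment solves $\phi$ depends only on its values on $\mathsf V(\phi)$.

A constraint is *satisfiable* if it has a solution in some interpretation. For a set $U$ of variables we put $[\![\phi]\!]^{\mathcal I}_U=\{\alpha|_U : \alpha\in[\![\phi]\!]^{\mathcal I}\}$.

Throughout, $\mathcal L$ has the two closure properties assumed in [6].

- *Closure under intersection.* Finite conjunctions of constraints can be treated as constraints, with the solution sets intersected. Every assignment solves the empty conjunction.
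- *Closure under renaming.* For each constraint $\phi$ and each permutation $\rho$ of $\mathsf{VAR}$ moving finitely many variables, there is a constraint $\phi\rho$ with variables $\rho(\mathsf V(\phi))$ such that $\alpha$ solves $\phi\rho$ iff $\alpha\circ\rho$ solves $\phi$.

An *atom* is an expression $H=r(\vec x)$, where $r$ is a relation symbol and $\vec x$ is a tuple of distinct variables. A *ground atom* over $\mathcal I$ is an expression $r(\vec d)$ with $\vec d$ a tuple from $\mathcal D$. We write $\alpha H$ for $r(\alpha(\vec x))$, and $\mathsf V(E)$ for the set of variables of any expression $E$.

A CLG is a set of definite clauses built from such atoms and constraints. A string to be parsed is encoded by a query, and its analyses by answer constraints.

## 3 Quantitative Constraint Logic Programs

### 3.1 Syntax and Declarative Semantics

**Definition 2 ($\mathcal P_F$).** A *program* $\mathcal P_F$ is a finite set of clauses
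$$H\leftarrow_f \psi\;\&\;B_1\;\&\;\dots\;\&\;B_k ,$$
where $H,B_1,\dots,B_k$ are atoms, $k\ge0$, $\psi$ is a constraint, and the *factor* $f$ lies in $(0,1]$.

For each $\gamma\in[\![\psi]\!]^{\mathcal I}$, we call $\gamma H\leftarrow_f\gamma B_1,\dots,\gamma B_k$ an *instance* of this clause over $\mathcal I$. A *variant* of a clause is obtained by renaming, and it has the same instances as the clause. We fix $\mathcal P_F$ from now on, and use the conventions $\min\emptyset=\inf\emptyset=1$ and $\max\emptyset=0$.

**Definition 3 (model).** An interpretation $\mathcal A$ *extending* $\mathcal I$ is given by a function $\mu_{\mathcal A}$ from the ground atoms over $\mathcal I$ to $[0,1]$. It is a *model* of $\mathcal P_F$ if
$$\mu_{\mathcal A}(a)\;\ge\; f\cdot\min_j\mu_{\mathcal A}(b_j)$$
for every instance $a\leftarrow_f b_1,\dots,b_k$ of a clause of $\mathcal P_F$.

Interpretations extending $\mathcal I$ are ordered pointwise, and the order is written $\subseteq$. Union and intersection are pointwise supremum and infimum.

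As in [6], a *query* has the form $G=H\;\&\;\phi$. Several atoms can be queried by adding a clause with factor 1 and a new head, and a query without atoms needs no inference. For a constraint $\theta$, the formula $\theta\;{}_v\!\!\rightarrow G$ is a *logical consequence* of $\mathcal P_F$ if, for every $\mathcal I$ and every model $\mathcal A$ extending $\mathcal I$, each $\alpha\in[\![\theta]\!]^{\mathcal I}$ solves $\phi$ and satisfies $\mu_{\mathcal A}(\alpha H)\ge v$.

Let $W$ consist of $0$ and all finite products of factors of $\mathcal P_F$, including the empty product $1$.

**Lemma 1.** *Every nonempty subset of $W$ has a greatest element.*

*Proof.* We may assume that the subset contains some $w>0$. As there are only finitely many factors, a product that is at least $w$ has a bounded number of terms below $1$. So only finitely many elements of $W$ are at least $w$. ∎

**Lemma 2.** *The intersection $\mathcal A$ of all models extending $\mathcal I$ is a model.*

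*Proof.* For an instance $a\leftarrow_f b_1,\dots,b_k$ and any such model $\mathcal B$, we have $\mu_{\mathcal B}(a)\ge f\cdot\min_j\mu_{\mathcal B}(b_j)\ge f\cdot\min_j\mu_{\mathcal A}(b_j)$. Take the infimum over $\mathcal B$. ∎

This $\mathcal A$ is the *minimal model* extending $\mathcal I$.

The next theorem is **not used** for soundness or completeness. We include it, with the standard argument of [2], so that all three theorems of [6] are covered. Define the *$\mathcal P_F$-chain* over $\mathcal I$ by $\mu_{\mathcal A_0}=0$ and
$$\mu_{\mathcal A_{i+1}}(a)=\max\{\,f\cdot\min_j\mu_{\mathcal A_i}(b_j)\;:\;a\leftarrow_f b_1,\dots,b_k\text{ is an instance}\,\}.$$
All values lie in $W$, so the maxima exist. (The formula in [6] displays a single assignment. To define a function of ground atoms it must range over all assignments giving the same head, as it does here.)

**Theorem 1 (definiteness).** *The $\mathcal P_F$-chain over $\mathcal I$ is increasing, and its union is the minimal model extending $\mathcal I$.*

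*Proof.* The passage from $\mathcal A_i$ to $\mathcal A_{i+1}$ is monotone. Starting from $\mu_{\mathcal A_0}=0$, induction gives $\mathcal A_i\subseteq\mathcal A_{i+1}$, and also $\mathcal A_i\subseteq\mathcal B$ for every model $\mathcal B$. It remains to see that the union is a model. Given an instance $a\leftarrow_f b_1,\dots,b_k$, Lemma 1 provides a stage $i$ at which all $b_j$ have their final values. The required inequality for $a$ then holds from stage $i+1$ on. ∎

*Example 1.* Let $\mathcal L$ have a single interpretation, with domain $\{\mathit{sg},\mathit{pl}\}$, and consider the following agreement grammar.

1. $s\leftarrow_{.9} \mathit{np}(N)\;\&\;\mathit{vp}(N)$
2. $\mathit{np}(N)\leftarrow_{.8} N=\mathit{sg}$
3. $\mathit{np}(N)\leftarrow_{.5} N=\mathit{pl}$
4. $\mathit{vp}(N)\leftarrow_{1} N=\mathit{pl}$

The minimal model gives $\mathit{np}(\mathit{sg})$, $\mathit{np}(\mathit{pl})$, $\mathit{vp}(\mathit{sg})$ and $\mathit{vp}(\mathit{pl})$ the values $.8$, $.5$, $0$ and $1$. It gives $s$ the value $.45$.

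### 3.2 Operational Semantics

Proof search alternates between choosing a clause, at max-nodes, and proving all its body atoms, at min-nodes. Conditions (r) and (c) below express goal reduction and constraint solving.

**Definition 4 (min/max tree).** A *min/max tree* for a query is a possibly infinite tree whose root is a max-node labeled by the query, subject to the following conditions.

1. A max-node labeled $G=H\;\&\;\phi$ has one min-node child for each clause whose head has the relation symbol of $H$. The children may be omitted if $\phi$ is unsatisfiable.
2. Such a child is labeled by a variant $C=(H\leftarrow_f\psi\;\&\;B_1\;\&\;\dots\;\&\;B_k)$ of that clause and by a constraint $\chi$, where

   **(r)** $\mathsf V(C)\cap\mathsf V(G)=\mathsf V(H)$, and

   **(c)** $[\![\chi]\!]^{\mathcal I}_U=[\![\phi\;\&\;\psi]\!]^{\mathcal I}_U$ for all $\mathcal I$, with $U=\mathsf V(G)\cup\mathsf V(B_1)\cup\dots\cup\mathsf V(B_k)$.
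3. The children of this min-node are max-nodes labeled $B_1\;\&\;\chi,\ \dots,\ B_k\;\&\;\chi$. If $k=0$, its only child is a terminal max-node labeled $\chi$.

The tree is *standardized apart* if in addition

**(s)** a variable that occurs both inside and outside the subtree rooted at a max-node occurs in the label of that max-node.

Every query has a min/max tree that is standardized apart. Build it level by level, so that only finitely many variables have been used at any time. In each $C$, take unused variables for all those outside $H$. Take any $\chi$ satisfying (c), for example $\phi\;\&\;\psi$, and rename its variables outside $U$ to unused ones, which preserves (c). Each variable then enters the tree at one node and spreads only from parent to child, so (s) holds.

*Remark.* In [6] the solver must preserve the variables of "the query" and of the remaining atoms. Condition (c) regards each max-node as the query of its own subtree, as the inductive proofs in [6] do. If the query always meant the root, soundness would be false (Example 2). Completeness holds under either reading, because the tree just constructed is legal under both: a root variable outside $U$ occurs neither in $C$ nor on either side of (c).

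**Definition 5 (proof tree).** A *proof tree* at a max-node $n$ is a finite subtree rooted at $n$ that keeps one child of each of its nonterminal max-nodes and all children of each of its min-nodes. Its leaves must be labeled by constraints whose conjunction is satisfiable.

Leaves have value $1$, and any other max-node has the value of its child. A min-node with factor $f$ has $f$ times the minimum of the values of its children. The *value* of the proof tree is that of its root, and so lies in $W$.

If $n$ is labeled $G$ and $V=\mathsf V(G)$, an *answer constraint* of the proof tree is a constraint $\theta$ that has, in every $\mathcal I$, the same solutions restricted to $V$ as the conjunction of the leaves.

**Theorem 2 (soundness).** *If a proof tree for $G=H\;\&\;\phi$ has value $v$ and answer constraint $\theta$, then $\theta\;{}_v\!\!\rightarrow G$ is a logical consequence of $\mathcal P_F$.*

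*Proof.* Let $\mathcal A$ be a model extending $\mathcal I$. We show by induction on the proof tree:

$$\text{if $\beta$ solves all leaves in $\mathcal I$, then $\beta$ solves $\phi$ and }\mu_{\mathcal A}(\beta H)\ge v. \tag{$*$}$$

Let the min-node below the root carry $C$ and $\chi$ as in Definition 4, and let $v_1,\dots,v_k$ be the values of the subtrees for the body atoms. Then $\beta$ solves $\chi$, and $\mu_{\mathcal A}(\beta B_j)\ge v_j$ for all $j$. For $k>0$ this is the induction hypothesis, and for $k=0$ the constraint $\chi$ is the leaf.

By (c), $\beta$ agrees on $U$ with a solution of $\phi\;\&\;\psi$. Hence $\beta$ solves $\phi$, and $\beta H\leftarrow_f\beta B_1,\dots,\beta B_k$ is an instance of $C$. Therefore $\mu_{\mathcal A}(\beta H)\ge f\cdot\min_j v_j=v$, which proves $(*)$.

Every solution of $\theta$ agrees on $\mathsf V(G)$ with such a $\beta$, and the conclusion of $(*)$ depends only on these variables. ∎

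For completeness, fix an interpretation $\mathcal I$ and a min/max tree $T$ that is standardized apart. All solutions below are taken in $\mathcal I$.

**Definition 6 (tree interpretation).** A *call* of a ground atom $a$ is a pair $(n,\alpha)$, where $n$ is a max-node of $T$ labeled $G=H\;\&\;\phi$, the assignment $\alpha$ solves $\phi$, and $\alpha H=a$. A proof tree at $n$ *covers* the call if its leaves have a common solution that agrees with $\alpha$ on $\mathsf V(G)$.

Let $\mathrm{best}(n,\alpha)$ be the greatest value of a proof tree covering the call, or $0$ if there is none. It exists by Lemma 1. The *tree interpretation* $\mathcal M$ extends $\mathcal I$ by
$$\mu_{\mathcal M}(a)=\inf\{\,\mathrm{best}(n,\alpha)\;:\;(n,\alpha)\text{ is a call of }a\,\}.$$

In particular, an atom that is never called has value $1$.

**Lemma 3.** *$\mathcal M$ is a model of $\mathcal P_F$.*

*Proof.* Let $a\leftarrow_f b_1,\dots,b_k$ be an instance of a clause, and let $(n,\alpha)$ be a call of $a$, with $n$ labeled $G=H\;\&\;\phi$. We must show that
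$$\mathrm{best}(n,\alpha)\ge f\cdot\min_j\mu_{\mathcal M}(b_j),$$
and we may assume that all $\mu_{\mathcal M}(b_j)$ are positive. Let the child of $n$ for this clause carry $C$ and $\chi$ as in Definition 4.

The instance arises from $C$ by a solution $\gamma$ of $\psi$. Since $\gamma H=a=\alpha H$, condition (r) shows that $\alpha$ on $\mathsf V(G)$ and $\gamma$ on $\mathsf V(C)$ combine into a solution of $\phi\;\&\;\psi$. By (c), there is then a solution $\delta$ of $\chi$ that agrees with $\alpha$ on $\mathsf V(G)$ and has $\delta B_j=b_j$ for all $j$. If $k=0$, the leaf $\chi$ completes a proof tree of value $f$ covering $(n,\alpha)$, and we are done.

Otherwise let $n_j$ be the child labeled $B_j\;\&\;\chi$. Then $(n_j,\delta)$ is a call of $b_j$. By the definition of $\mathcal M$, there is a proof tree $P_j$ at $n_j$ of value at least $\mu_{\mathcal M}(b_j)$, whose leaves are solved by some $\beta_j$ that agrees with $\delta$ on the label of $n_j$.

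Let $\beta$ equal $\beta_j$ on the variables of the subtree at $n_j$, for each $j$, and equal $\delta$ elsewhere. By (s), $\beta_j$ agrees with $\delta$ on every variable that this subtree shares with the rest of $T$. So $\beta$ is well defined, agrees with $\alpha$ on $\mathsf V(G)$, and solves the leaves of all $P_j$. Joining the $P_j$ below $n$ gives a proof tree that covers $(n,\alpha)$ and has value at least $f\cdot\min_j\mu_{\mathcal M}(b_j)$. ∎

**Theorem 3 (completeness).** *Let $G=H\;\&\;\phi$ be a query, $V=\mathsf V(G)$, and $T$ any min/max tree for $G$ that is standardized apart. Let $\mathcal A$ be the minimal model extending $\mathcal I$, and let $\alpha\in[\![\phi]\!]^{\mathcal I}$ satisfy $\mu_{\mathcal A}(\alpha H)=v>0$. Then $T$ contains a proof tree for $G$ with value exactly $v$ and an answer constraint $\theta$ such that $\alpha|_V\in[\![\theta]\!]^{\mathcal I}_V$.*

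*Proof.* With $n$ the root of $T$,
$$v=\mu_{\mathcal A}(\alpha H)\;\le\;\mu_{\mathcal M}(\alpha H)\;\le\;\mathrm{best}(n,\alpha)\;\le\;\mu_{\mathcal A}(\alpha H).$$
The three inequalities hold by Lemma 3 and minimality, by Definition 6, and by $(*)$. So $\mathrm{best}(n,\alpha)=v>0$, and some proof tree of value $v$ covers $(n,\alpha)$. Covering means precisely that $\alpha|_V\in[\![\theta]\!]^{\mathcal I}_V$. ∎

Since such a $T$ always exists, Theorem 3 contains the completeness theorem of [6], which asserts only that a suitable proof tree exists.

*Example 2.* In Example 1, the min/max tree for $s$ has max-nodes for $\mathit{np}(N)$ and $\mathit{vp}(N)$. The calls with $N=\mathit{sg}$ and $N=\mathit{pl}$ have best values $.8$ and $.5$ at the first node, and $0$ and $1$ at the second. Clauses 1, 3 and 4 form a proof tree of value $.45$. Thus $\mathcal M$ is the minimal model here.

Clauses 1, 2 and 4 form no proof tree, because the leaves $N=\mathit{sg}$ and $N=\mathit{pl}$ conflict. A solver obliged to preserve only the variables of the root $s$ and of the body atoms could replace both leaves by the empty constraint. It would then prove $s$ with the unsound value $.72$.

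## 4 Consequences for Weighted CLGs

Theorems 2 and 3 describe the parsing problem in terms of one search tree, which can be chosen before the interpretation and the analysis are known. Let $T$ be a min/max tree for $G$ that is standardized apart, and let $v>0$. Then $\theta\;{}_v\!\!\rightarrow G$ is a logical consequence of the grammar iff every solution of $\theta$, in every interpretation, agrees on $\mathsf V(G)$ with a solution of the answer constraint of some proof tree for $G$ in $T$ of value at least $v$. The forward direction is Theorem 3, and the converse is Theorem 2.

Two hypotheses of Theorem 3 deserve comment. Finiteness of the program cannot be dropped. The clauses $p\leftarrow_{1-1/i}$ for $i\ge2$ give $p$ the value $1$, which no proof tree attains. Nor can (s) be dropped. The clauses $p\leftarrow_1 q\;\&\;r$, $\;q\leftarrow_1 N=\mathit{sg}$ and $r\leftarrow_1 N=\mathit{pl}$ give $p$ the value $1$, but a tree for $p$ with the same variable $N$ in both leaves contains no proof tree.

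For probabilistic grammars, [6] suggests multiplying the values of the body atoms instead of taking their minimum. Our proofs use only that this combining operation is monotone, maps tuples from $W$ into $W$, is $1$ on the empty tuple, and vanishes when an argument does. The product has these properties. Theorems 1–3 therefore hold with the same proofs when it replaces $\min$ in models, chains and proof trees. The minimal model then records the weight of the best proof, not the sum over all proofs.

## 5 Conclusion

For finite programs over constraint languages closed under renaming and intersection, completeness of quantitative CLP reduces to one observation: the values that a standardized-apart min/max tree guarantees at all its calls satisfy the clauses of the program. Verifying this takes one reduction step and one combination of assignments. The fixpoint chain, the complexity measure and the induction over derivations can all be left out of the completeness proof.
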